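\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\Aer}{\breve{\bv A}}
\newcommand{\ber}{\breve{\bv b}}
\newcommand{\cer}{\breve{\bv c}}
\newcommand{\der}{\breve{d}}
\newcommand{\xer}{\breve{\bv x}}
\newcommand{\Qer}{\breve{\bv Q}}
\newcommand{\xst}{\breve{\bv x}_{\mathrm{st},0}}
\newcommand{\Pss}{\boldsymbol{\Pi}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\nT}[1]{\|#1\|_{\mathcal{L}^2_T}}

\title{A direct proof of a time domain a posteriori error bound\\ for balancing-related model order reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
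\maketitle

\begin{abstract}
Suppose that an asymptotically stable linear system is replaced by an asymptotically stable reduced model with a known a priori $\mathcal{L}^2$-error bound. Liljegren-Sailer showed that a truncated Fourier series of the input then leads to an a posteriori bound on a finite time interval, for arbitrary initial conditions. The original derivation passes through signal generators, a Sylvester equation and a steady-state map. We prove the same bound, with its explicit formulas, without these tools. The convolution integral of the truncated series has an elementary antiderivative, and the two steady-state quantities in the bound come from its values at the two limits of integration. The argument also covers several inputs and outputs, and exponential sums whose exponents are not eigenvalues of either model.
\end{abstract}

\section{Introduction}\label{sec:intro}

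Let a full order model (FOM) and a reduced order model (ROM) be given on $[0,T]$ by the real linear time-invariant systems
\begin{align*}
\dot{\bv x}&=\bv A\bv x+\bv b u, & y&=\bv c\bv x+du, & \bv x(0)&=\bv x_0\in\R^N,\\
\dot{\bv x}_{\rm r}&=\bv A_{\rm r}\bv x_{\rm r}+\bv b_{\rm r}u, & y_{\rm r}&=\bv c_{\rm r}\bv x_{\rm r}+d_{\rm r}u, & \bv x_{\rm r}(0)&=\bv x_{{\rm r}0}\in\R^n,
\end{align*}
with scalar input and output. In model order reduction (MOR) one wants to bound the error $E=y-y_{\rm r}$ without simulating the FOM. This error is the output of the error system, whose data are
\[
\Aer=\begin{bmatrix}\bv A&\\&\bv A_{\rm r}\end{bmatrix},\quad
\ber=\begin{bmatrix}\bv b\\ \bv b_{\rm r}\end{bmatrix},\quad
\cer=\begin{bmatrix}\bv c,&-\bv c_{\rm r}\end{bmatrix},\quad
\der=d-d_{\rm r},\quad
\xer_0=\begin{bmatrix}\bv x_0\\ \bv x_{{\rm r}0}\end{bmatrix}.
\]
We write $\nT{\cdot}$ for the $\mathcal{L}^2$-norm on $[0,T]$ and work under the hypotheses of \cite{LS23}.

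\begin{assum}\label{ass}
The two models have the following properties.
\begin{enumerate}
\item[i)] There is a constant $\alpha>0$ such that, for zero initial conditions, $\nT{E}\le\alpha\nT{u}$ for every square-integrable input $u$.
\item[ii)] The matrices $\bv A$ and $\bv A_{\rm r}$ are Hurwitz.
\end{enumerate}
\end{assum}

In \cite{LS23} it is also assumed that the observability Gramian of the FOM is computed during the reduction. This affects only the cost of evaluating the bound, so we omit it.

Under Assumption~\ref{ass}, Liljegren-Sailer \cite[Theorem~6]{LS23} proved an a posteriori bound in which $\alpha$ multiplies only the Fourier truncation error of the input. The bound has three terms: a steady-state response, a transient and a remainder. Most of the derivation concerns the first two. Following \cite{Ast10,IB08}, the signal is realized by a linear generator. The solution of a Sylvester equation gives an invariant subspace of the coupled system, and this defines a linear steady-state map. The map is then evaluated on sines and cosines, and the orthogonality of the images gives the explicit formulas \cite[Sections~3--4]{LS23}. We know of no other proof in the literature.

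In this paper, that construction is replaced by one application of the fundamental theorem of calculus. The three-term splitting and the way its terms are estimated are due to \cite{LS23}. The Gramian estimate for the transient was used for error bounds in \cite{LS22}, and the separation of free and forced responses in MOR appears in \cite{BGM17}. The integral we evaluate is the textbook response to an exponential input, see, e.g., \cite[Chapter~8]{AM08}. Our contribution is the observation that this integral yields the splitting and its explicit formulas at once, so that no theory of steady-states is needed. None of the cited results is invoked in the proof.

Sections~\ref{sec:setting} and~\ref{sec:fourier} define the quantities in the bound. Section~\ref{sec:main} contains the theorem and its entire proof. Section~\ref{sec:example} checks the result on an example that can be solved by hand.

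\section{Setting for balancing-related MOR}\label{sec:setting}

By the variation of constants formula, the reduction error is
\begin{equation}\label{eq:voc}
E(t)=\cer e^{t\Aer}\xer_0+(\G u)(t),\qquad
(\G u)(t):=\der u(t)+\cer\int_0^t e^{(t-\tau)\Aer}\,\ber u(\tau)\,d\tau .
\end{equation}
Assumption~\ref{ass}-i) says that the linear operator $\G$ has norm at most $\alpha$. By Assumption~\ref{ass}-ii), the matrix $\Aer$ has no eigenvalue on the imaginary axis, and the observability Gramian
\begin{equation}\label{eq:gram}
\Qer:=\int_0^\infty \bigl(\cer e^{t\Aer}\bigr)^{\top}\bigl(\cer e^{t\Aer}\bigr)\,dt
\end{equation}
exists. The standard examples are Balanced Truncation and Balanced Singular Perturbation Approximation with a gap between the retained and the discarded Hankel singular values. There, $\alpha$ is twice the sum of the discarded values \cite{Ant05,LA89}.

\section{Quantities associated with a Fourier series}\label{sec:fourier}

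Fix an integer $K\ge0$. For $-K\le k\le K$, let
\[
s_k=\frac{2\pi\iu k}{T},\qquad
\mu_k=\frac1T\int_0^T u(t)e^{-s_kt}\,dt,\qquad
\Pss_k=(s_k\bv I-\Aer)^{-1}\ber,\qquad
H_k=\cer\Pss_k+\der .
\]
With all sums taken over this range of $k$, define
\begin{equation}\label{eq:defs}
w^K(t)=\sum_k \mu_ke^{s_kt},\qquad
F^K(t)=\sum_k H_k\mu_ke^{s_kt},\qquad
\xst=\sum_k\Pss_k\mu_k .
\end{equation}
These sums are real, because the terms with indices $k$ and $-k$ are complex conjugates. The first is the truncated Fourier series of $u$. The other two are the steady-state response, written $\breve{\mathcal F}(w^K)$ in \cite{LS23}, and the initial value of the steady-state, cf.\ Remark~\ref{rem:real}. The proof uses nothing about them beyond \eqref{eq:defs}.

\section{A posteriori error bound}\label{sec:main}

The following statement combines Theorem~6 and Lemma~4 of \cite{LS23}.

\begin{thm}[A posteriori error bound]\label{thm:main}
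Suppose that Assumption~\ref{ass} holds. Let $u:[0,T]\to\R$ be square-integrable, let $\bv x_0$, $\bv x_{{\rm r}0}$ and the order $K\ge0$ be arbitrary, and put $\xer_c=\xer_0-\xst$. Then
\begin{equation}\label{eq:bound}
\nT{E}\le \nT{F^K}+\sqrt{\xer_c^{\top}\Qer\xer_c}+\alpha\nT{u-w^K},
\end{equation}
where $\nT{F^K}^2=T\sum_k|H_k\mu_k|^2$.
\end{thm}

\begin{proof}
Since $(s_k\bv I-\Aer)\Pss_k=\ber$, the product rule gives
\[
e^{(t-\tau)\Aer}\,\ber w^K(\tau)=\frac{\partial}{\partial\tau}\sum_k e^{(t-\tau)\Aer}\,\Pss_k\mu_k e^{s_k\tau}.
\]
Integrate over $0\le\tau\le t$, multiply by $\cer$ and add $\der w^K(t)$. The result is
\begin{equation}\label{eq:key}
(\G w^K)(t)=F^K(t)-\cer e^{t\Aer}\xst .
\end{equation}
Subtracting this from \eqref{eq:voc} leaves
\begin{equation}\label{eq:split}
E(t)-F^K(t)=\cer e^{t\Aer}\xer_c+\bigl(\G(u-w^K)\bigr)(t).
\end{equation}
On the right, the first term has squared norm at most $\int_0^\infty|\cer e^{t\Aer}\xer_c|^2dt=\xer_c^{\top}\Qer\xer_c$, by \eqref{eq:gram}. The second has norm at most $\alpha\nT{u-w^K}$, by Assumption~\ref{ass}-i). The triangle inequality gives \eqref{eq:bound}. The formula for $\nT{F^K}$ holds because the functions $e^{s_kt}$ are orthogonal on $[0,T]$ with squared norm $T$.
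\end{proof}

\begin{rem}[Agreement with the original statement]\label{rem:real}
Identity \eqref{eq:key} holds for all $t\ge0$. Hence $F^K$ is the periodic function that the response to $w^K$ approaches, which is the meaning of $\breve{\mathcal F}(w^K)$ in \cite{LS23}. That paper writes
\[
w^K(t)=\lambda_0+\sum_{\ell=1}^K\bigl(\lambda_\ell\cos(2\pi\ell t/T)+\lambda_{K+\ell}\sin(2\pi\ell t/T)\bigr),
\]
so that $\mu_0=\lambda_0$ and $\mu_{\pm\ell}=(\lambda_\ell\mp\iu\lambda_{K+\ell})/2$. In this notation our formulas read
\begin{align*}
\nT{F^K}^2&=T|H_0|^2\lambda_0^2+\frac T2\sum_{\ell=1}^K|H_\ell|^2(\lambda_\ell^2+\lambda_{K+\ell}^2),\\
\xst&=\lambda_0\Pss_0+\sum_{\ell=1}^K\bigl(\lambda_\ell\operatorname{Re}\Pss_\ell+\lambda_{K+\ell}\operatorname{Im}\Pss_\ell\bigr),
\end{align*}
as in \cite[Lemma~4]{LS23}. The indexing there evaluates $\Pss_\ell$ at $\iu\ell$. This equals $s_\ell$ for $T=2\pi$, the value used in the experiments of that paper. For other $T$ it has to be read as $s_\ell=2\pi\iu\ell/T$, see Section~\ref{sec:example}.
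\end{rem}

The conclusion of \cite{LS23} suggests three extensions: other approximations of the input, time-limited Gramians, and several inputs and outputs. For approximations by exponential sums, the proof above covers them together.

\begin{cor}\label{cor:ext}
Let the models have $m$ inputs and $p$ outputs, measured in the Euclidean norm, and suppose only Assumption~\ref{ass}-i). Take any finite set of pairs $(s_k,\mu_k)\in\C\times\C^m$ that is closed under complex conjugation and in which no $s_k$ is an eigenvalue of $\Aer$. With $\Pss_k=(s_k\bv I-\Aer)^{-1}\ber$ and $H_k=\cer\Pss_k+\der$, define $w$, $F$ and $\xst$ by the sums \eqref{eq:defs}, and put $\xer_c=\xer_0-\xst$. Then, for every square-integrable $u$,
\[
\bigl|\,\nT{E}-\nT{F}\bigr|\le\nT{E-F}\le\sqrt{\xer_c^{\top}\Qer_T\xer_c}+\alpha\nT{u-w},
\]
where $\Qer_T$ is the integral \eqref{eq:gram} taken over $[0,T]$.
\end{cor}

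\begin{proof}
The three sums are again real. The derivation of \eqref{eq:split} used only $(s_k\bv I-\Aer)\Pss_k=\ber$, so it remains valid. The first term on its right-hand side has squared norm $\xer_c^{\top}\Qer_T\xer_c$, and the second has norm at most $\alpha\nT{u-w}$. Both claims now follow from the triangle inequality.
\end{proof}

\section{Analytical validation}\label{sec:example}

Take the FOM $\dot x=-x+u$, $y=x$, and discard its only state. Then $y_{\rm r}=0$, the error system is the FOM itself, and $\Qer=1/2$. The kernel $e^{-t}$ has integral one over $[0,\infty)$, so Young's inequality allows $\alpha=1$. Choose $T=4\pi$, $u(t)=\cos(t/2)$, $x_0=1/2$ and $K=1$.

Here $w^K=u$ and $\Pss_1=H_1=(4-2\iu)/5$, which gives $\xst=4/5$ and $\xer_c=-3/10$. Identity \eqref{eq:split} becomes
\[
E(t)=\tfrac45\cos(t/2)+\tfrac25\sin(t/2)-\tfrac3{10}e^{-t},
\]
and this function indeed solves the initial value problem. Direct integration gives
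\[
\nT{E}=\Bigl(\tfrac{8\pi}{5}-\tfrac{12}{25}(1-e^{-4\pi})+\tfrac{9}{200}(1-e^{-8\pi})\Bigr)^{1/2}\approx2.14,
\]
while the bound \eqref{eq:bound} equals $\sqrt{8\pi/5}+3/(10\sqrt2)\approx2.45$.

The example also shows that the scaling of the frequencies in Remark~\ref{rem:real} is necessary. Evaluating $\Pss_1$ at $\iu$ instead of $s_1=\iu/2$ would give $\Pss_1=(1-\iu)/2$ and $\xer_c=0$. The formulas would then return $\sqrt\pi\approx1.77$, which is less than the true error.

\section*{Conclusion}

For asymptotically stable models with an a priori $\mathcal{L}^2$-bound, the a posteriori bound of \cite{LS23} follows from one explicit integral and the triangle inequality. The upper limit of the integral produces the steady-state response, and the lower limit shifts the initial condition. The bound itself is unchanged, so the offline-online evaluation described in \cite{LS23} applies as before.

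\begin{thebibliography}{9}

\bibitem{Ant05}
A.~C. Antoulas.
\newblock {\em Approximation of Large-Scale Dynamical Systems}.
\newblock SIAM, Philadelphia, PA, 2005.

\bibitem{Ast10}
A.~Astolfi.
\newblock Model reduction by moment matching for linear and nonlinear systems.
\newblock {\em IEEE Trans. Automat. Control}, 55(10):2321--2336, 2010.

\bibitem{AM08}
K.~J. {\AA}str{\"o}m and R.~M. Murray.
\newblock {\em Feedback Systems: An Introduction for Scientists and Engineers}.
\newblock Princeton University Press, Princeton, NJ, 2008.

\bibitem{BGM17}
C.~Beattie, S.~Gugercin, and V.~Mehrmann.
\newblock Model reduction for systems with inhomogeneous initial conditions.
\newblock {\em Systems Control Lett.}, 99:99--106, 2017.

\bibitem{IB08}
A.~Isidori and C.~I. Byrnes.
\newblock Steady-state behaviors in nonlinear systems with an application to robust disturbance rejection.
\newblock {\em Annu. Rev. Control}, 32(1):1--16, 2008.

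\bibitem{LS22}
B.~Liljegren-Sailer.
\newblock Effective error estimation for model reduction with inhomogeneous initial conditions.
\newblock arXiv:2201.06631, 2022.

\bibitem{LS23}
B.~Liljegren-Sailer.
\newblock A time domain a posteriori error bound for balancing-related model order reduction.
\newblock arXiv:2301.01052, 2023.

\bibitem{LA89}
Y.~Liu and B.~D.~O. Anderson.
\newblock Singular perturbation approximation of balanced systems.
\newblock {\em Internat. J. Control}, 50(4):1379--1405, 1989.

\end{thebibliography}

\end{document}
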